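\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\co}{\operatorname{Co}}
\newcommand{\cco}{\overline{\operatorname{Co}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Greedy Omission Places Soft Rankings\\ in the Linear Ordering Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazaheri, Jain, Cook, and Bruck proved that averages of ``soft rankings,'' whose
pairwise preferences are $p_i/(p_i+p_j)$, fill the linear ordering polytope up to
closure. We give a short, deterministic proof. Earlier arguments build a
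probability distribution on rankings and compute its pairwise marginals. We
replace both steps with one observation: an antisymmetric matrix has a column
with a nonnegative sum.
\end{abstract}

\section{Introduction}
A study that compares only two outcomes resembles an election between only two
candidates. In both settings, reasonable pairwise conclusions can join up into a
cycle. The resemblance turns out to be exact, and this paper gives an elementary
reason why.

\paragraph{Soft Rankings}
Suppose that label $i$ has probability $p_i$. A study that omits every label
except $i$ and $j$ sees $i$ with frequency $p_i/(p_i+p_j)$.
\citet{mazaheri2023} call this array of frequencies a ``soft ranking''; it is
also the model of \citet{bradley1952} and \citet{luce1959}. Adjusting for a
covariate averages soft rankings, just as counting ballots averages rankings. The
main theorem of \citet{mazaheri2023} says that the two kinds of averages occupy
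the same set, up to closure. A version for the interior of this set appears in
\citet{mazaheri2021}. In discrete choice, the corresponding topic is the
approximation of random utility models by mixed logit models
\citep{mcfadden2000,chang2022}.

\paragraph{Random Rankings}
The substance of the theorem is that every soft ranking is an average of
rankings, a fact that goes back to \citet{block1960}. The proofs we know all
exhibit a random ranking. \citet{mazaheri2023} draw the first choice according to
$\p$, renormalize, and verify the marginals by induction. The shortest known
proof is the ``exponential race,'' attributed to Holman and Marley by
\citet{luce1965}; see also \citet[Section~4.1]{hamilton2023}. It sorts the labels
by independent exponential times with rates $p_i>0$. Ties have probability zero,
and $i$ precedes $j$ with probability
$\int_0^\infty p_ie^{-(p_i+p_j)t}\,dt=p_i/(p_i+p_j)$. The same distribution arises
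by listing labels in order of first appearance in an i.i.d.\ sequence, and as the
stationary law of the move-to-front rule \citep{mccabe1965}.

\paragraph{Scores and Greedy Orderings}
A point is an average of rankings exactly when no linear score puts it above all
rankings. In choice theory, this criterion is the axiom of \citet{mcfadden1990},
as explained by \citet{stoye2019}. A standard way to find a high-scoring ranking
is to repeatedly remove a vertex with the most favorable balance of outgoing and
incoming weight \citep{eades1993,cohen1999}. This rule collects at least half of
the total weight, which is the score of the \emph{uniform} soft ranking.

\subsection{Summary}
We show that the same greedy rule does at least as well as \emph{any} given soft
ranking, provided that the weights on each pair $\{i,j\}$ are first divided by
$p_i+p_j$. The harder half of the theorem follows immediately.

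\paragraph{Contributions}
The theorem, the scoring criterion, and the greedy rule are all known. Our
contribution is the rescaling that connects them, expressed in
Equation~\ref{eq:gain}, which we have not seen elsewhere. The resulting proof is
much shorter than that of \citet{mazaheri2023}. Compared with the exponential
race, it saves machinery rather than lines: there is no distribution to
construct, no marginal to compute, no tie to exclude, and no separate case for a
label of probability zero. It uses only finite sums and the description of a
polytope by linear inequalities.

\paragraph{Outline}
Section~\ref{sec:example} works through an example with three labels.
Section~\ref{sec:main} states and proves the theorem, and can be read on its own.
Section~\ref{sec:discussion} discusses what the argument does and does not
provide. Appendix~\ref{apx:open} obtains the version without closures.

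\paragraph{Notation}
The labels are $1,\ldots,n$, and $i\rightarrow j$ means that $i$ is ranked above
$j$, not necessarily adjacently. We also use the following conventions:
\begin{itemize}
  \itemsep0em
  \item Vectors in $\mathbb{R}^{n(n-1)}$ are written as $n\times n$ matrices with
  zero diagonal.
  \item The \emph{score} of $X$ under weights $C$ is
  $\ip{C}{X}=\sum_{i\neq j}C_{ij}X_{ij}$.
  \item $\co(S)$ is the set of finite convex combinations of points of $S$. Its
  closure $\cco(S)$ is the smallest closed convex set containing $S$.
\end{itemize}

\section{A Cycle of Three Labels}\label{sec:example}
We borrow the distribution $\p=(.5,.3,.2)$ from \citet{mazaheri2023} and score
its soft ranking along the Condorcet cycle, $X_{12}+X_{23}+X_{31}$. The result is
$\frac58+\frac35+\frac27$. Our goal is to turn this soft ranking into a ranking
without ever lowering the score.

Consider omitting label $j$, i.e., setting $p_j$ to zero so that $j$ loses all of
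its comparisons. Every other label $i$ then gains $p_j/(p_i+p_j)$ against $j$.
This helps the score if the cycle points from $i$ to $j$, and hurts it otherwise.
Hence, the score changes by $p_j$ times the sum of column $j$ in
Table~\ref{tab:example} (left).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}[t]{|c|c|c|c|}
\hline
 & $j=1$ & $j=2$ & $j=3$\\ \hline
$i=1$ & $0$ & $5/4$ & $-10/7$\\ \hline
$i=2$ & $-5/4$ & $0$ & $2$\\ \hline
$i=3$ & $10/7$ & $-2$ & $0$\\ \hline\hline
sum & $5/28$ & $-3/4$ & $\mathbf{4/7}$\\ \hline
\end{tabular}
\hspace{1cm}
\begin{tabular}[t]{|c|c|c|}
\hline
 & $j=1$ & $j=2$\\ \hline
$i=1$ & $0$ & $5/4$\\ \hline
$i=2$ & $-5/4$ & $0$\\ \hline\hline
sum & $-5/4$ & $\mathbf{5/4}$\\ \hline
\end{tabular}
\caption{On the left are the numbers $\pm1/(p_i+p_j)$, signed by the direction of
the cycle. On the right, label $3$ has been removed. The chosen sums are in bold.}
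\label{tab:example}
\end{table}

Notice that the entries cancel in pairs, so the column sums cannot all be
negative. Here we may omit label $3$ and then label $2$. This produces the ranking
$1\rightarrow2\rightarrow3$, whose score is
\[
  \left(\tfrac58+\tfrac35+\tfrac27\right)+.2\cdot\tfrac47+.3\cdot\tfrac54=2 .
\]
The same cancellation occurs for any weights and any number of labels.

\section{Averages of Rankings}\label{sec:main}
\subsection{Hard and Soft Rankings}
We use the definitions of \citet{mazaheri2023}, in matrix form.

\begin{definition}[Ranking]
The ranking given by a total order is the matrix $A$ with $A_{ij}=1$ if
$i\rightarrow j$ and $A_{ij}=0$ otherwise. The set of rankings is $\cA$, and
$\co(\cA)$ is the \emph{linear ordering polytope}.
\end{definition}

\begin{definition}[Soft Ranking]
The soft ranking given by a probability vector $\p$ is the matrix $B$ with
$B_{ij}=p_i/(p_i+p_j)$ for $i\neq j$. We allow every $\p$ for which these
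denominators are positive. The set of soft rankings is $\cB$.
\end{definition}

\begin{theorem}[\citealp{mazaheri2023}]\label{thm:main}
$\co(\cA)=\cco(\cB)$.
\end{theorem}

The two inclusions are Lemmas~\ref{lem:approach} and~\ref{lem:greedy}.

\subsection{Soft Rankings can Approach Any Ranking}
The first inclusion uses the same geometric weights as \citet{mazaheri2023}.
Their lemma on perturbed polytopes is not needed.

\begin{lemma}\label{lem:approach}
$\co(\cA)\subseteq\cco(\cB)$.
\end{lemma}
\begin{proof}
Given $A\in\cA$, number the labels from best to worst and take $p_i$ proportional
to $\varepsilon^i$. For $i<j$, the entry
$B_{ij}=1-B_{ji}=1/(1+\varepsilon^{j-i})$ tends to $1$ as $\varepsilon$ decreases
to $0$. Thus, the closed convex set $\cco(\cB)$ contains every $A$, and hence
contains $\co(\cA)$.
\end{proof}

\subsection{Soft Rankings cannot Outscore All Rankings}
The second inclusion repeats the procedure of Section~\ref{sec:example}.

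\begin{lemma}\label{lem:greedy}
$\cco(\cB)\subseteq\co(\cA)$.
\end{lemma}

Like any polytope, $\co(\cA)$ is an intersection of closed
halfspaces.\footnote{For completeness: if $X$ is outside a polytope, let $R$ be
the nearest point of the polytope and put $C=X-R$. Every point $A$ of the polytope
has $\ip{C}{A-R}\leq0$, or else a small step from $R$ toward $A$ would come closer
to $X$. Hence $\ip{C}{A}\leq\ip{C}{R}<\ip{C}{X}$.} It therefore suffices to find,
for each $B\in\cB$ and each $C\in\mathbb{R}^{n(n-1)}$, a ranking $A$ with
$\ip{C}{A}\geq\ip{C}{B}$.

\begin{proof}
Let $\p$ generate $B$, and define the antisymmetric matrix $W$ by
\[
  W_{ij}=\frac{C_{ij}-C_{ji}}{p_i+p_j}\qquad(i\neq j).
\]
Its entries add up to zero, so some column has a nonnegative sum. Rank that label
last, delete its row and column, and repeat on the antisymmetric matrix that
remains. The resulting ranking $A$ has $\sum_{i:\,i\rightarrow j}W_{ij}\geq0$ for
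every $j$.

When $i\rightarrow j$, the $(i,j)$ and $(j,i)$ entries of $A-B$ are
$p_j/(p_i+p_j)$ and its negative. Hence,
\begin{equation}\label{eq:gain}
  \ip{C}{A-B}=\sum_{j}p_j\sum_{i:\,i\rightarrow j}W_{ij}\;\geq\;0,
\end{equation}
as required.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}
The proof has a direct reading in terms of omitted labels. However we score a soft
ranking, some label can be omitted without lowering the score. Omitting labels
until only one is left produces a ranking. Consequently, every linear constraint
on elections also constrains averages of soft rankings.

Given $C$ and $\p$, the ranking is found with $O(n^2)$ arithmetic operations,
since each deletion changes each column sum by a single entry. What the proof does
not supply is an explicit population of voters whose average is $B$. For that
purpose, the random rankings of the introduction remain the right tool.

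In hindsight, the two approaches are related. When all $p_j$ are positive, one can
realize $B$ by filling a ranking from the bottom, choosing each remaining label
$j$ with probability proportional to $1/p_j$. The greedy rule makes choices that
do not lower the conditional expected score in this process.
Equation~\ref{eq:gain} shows that the process never has to be introduced or
analyzed.

\begin{thebibliography}{99}

\bibitem[Block and Marschak(1960)]{block1960}
H.~D. Block and J.~Marschak.
Random orderings and stochastic theories of responses.
In \emph{Contributions to Probability and Statistics}, pages 97--132. Stanford
University Press, 1960.

\bibitem[Bradley and Terry(1952)]{bradley1952}
R.~A. Bradley and M.~E. Terry.
Rank analysis of incomplete block designs: I. The method of paired comparisons.
\emph{Biometrika}, 39:324--345, 1952.

\bibitem[Chang et~al.(2022)]{chang2022}
H.~Chang, Y.~Narita, and K.~Saito.
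Approximating choice data by discrete choice models.
arXiv:2205.01882, 2022; revised 2026.

\bibitem[Cohen et~al.(1999)]{cohen1999}
W.~W. Cohen, R.~E. Schapire, and Y.~Singer.
Learning to order things.
\emph{Journal of Artificial Intelligence Research}, 10:243--270, 1999.

\bibitem[Eades et~al.(1993)]{eades1993}
P.~Eades, X.~Lin, and W.~F. Smyth.
A fast and effective heuristic for the feedback arc set problem.
\emph{Information Processing Letters}, 47:319--323, 1993.

\bibitem[Hamilton et~al.(2023)]{hamilton2023}
I.~Hamilton, N.~Tawn, and D.~Firth.
The many routes to the ubiquitous Bradley--Terry model.
arXiv:2312.13619, 2023.

\bibitem[Luce(1959)]{luce1959}
R.~D. Luce.
\emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem[Luce and Suppes(1965)]{luce1965}
R.~D. Luce and P.~Suppes.
Preference, utility, and subjective probability.
In \emph{Handbook of Mathematical Psychology}, volume~3, pages 249--410. Wiley,
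1965.

\bibitem[Mazaheri et~al.(2021)]{mazaheri2021}
B.~Mazaheri, S.~Jain, and J.~Bruck.
Expert graphs: Synthesizing new expertise via collaboration.
arXiv:2107.07054, 2021.

\bibitem[Mazaheri et~al.(2023)]{mazaheri2023}
B.~Mazaheri, S.~Jain, M.~Cook, and J.~Bruck.
Omitted labels induce nontransitive paradoxes in causality.
arXiv:2311.06840, 2023.

\bibitem[McCabe(1965)]{mccabe1965}
J.~McCabe.
On serial files with relocatable records.
\emph{Operations Research}, 13:609--618, 1965.

\bibitem[McFadden and Richter(1990)]{mcfadden1990}
D.~McFadden and M.~K. Richter.
Stochastic rationality and revealed stochastic preference.
In \emph{Preferences, Uncertainty, and Optimality}, pages 161--186. Westview
Press, 1990.

\bibitem[McFadden and Train(2000)]{mcfadden2000}
D.~McFadden and K.~Train.
Mixed MNL models for discrete response.
\emph{Journal of Applied Econometrics}, 15:447--470, 2000.

\bibitem[Rockafellar(1970)]{rockafellar1970}
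R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Stoye(2019)]{stoye2019}
J.~Stoye.
Revealed stochastic preference: A one-paragraph proof and generalization.
arXiv:1810.10604, version of January 2019.

\end{thebibliography}

\appendix
\section{Averages without Closure}\label{apx:open}
In stating Theorem~\ref{thm:main}, \citet{mazaheri2023} take $\co(\cA)$ to be the
set of all averages of rankings, as we do. Elsewhere they use $\co$ for an open
hull. The open form of the equivalence \citep[Theorem~16]{mazaheri2021} also
follows from Equation~\ref{eq:gain}. Let $\cB_+$ be the set of soft rankings for
which every $p_i$ is positive.

\begin{corollary}
$\co(\cB_+)$ is the relative interior of $\co(\cA)$.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:approach} uses only positive vectors $\p$. Together
with Lemma~\ref{lem:greedy}, it shows that the closure of $\co(\cB_+)$ is
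$\co(\cA)$. A convex subset of Euclidean space has the same relative interior as
its closure \citep[Theorem~6.3]{rockafellar1970}, so $\co(\cB_+)$ contains the
relative interior of $\co(\cA)$.

For the converse, suppose that $B\in\cB_+$ maximizes a score $\ip{C}{\cdot}$ over
$\co(\cA)$. Run the procedure of Lemma~\ref{lem:greedy}, always choosing a column
with the largest sum. Equality must hold in Equation~\ref{eq:gain}, so every chosen
sum is zero. The column sums at each stage add up to zero, and therefore all of
them vanish. Deleting label $j$ subtracts $W_{jk}$ from the sum of each remaining
column $k$, which forces $W_{jk}=0$. Hence $W=0$ and $C$ is symmetric. Since
$X_{ij}+X_{ji}=1$ on $\co(\cA)$, the score is constant there.

It follows that $B$ lies on no proper face of $\co(\cA)$, i.e., $B$ is in the
relative interior. The relative interior is convex, so it contains $\co(\cB_+)$.
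\end{proof}

\end{document}
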